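\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nx}{{n_\mathrm{x}}}
\newcommand{\nd}{{n_\mathrm{d}}}
\newcommand{\nin}{{n_\mathrm{u}}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ad}{\mathcal{A}_\mathrm{d}}
\newcommand{\Bd}{\mathcal{B}_\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hk}[3]{\mathcal{H}_{#1,#2}(#3)}

\title{A Short Proof of the Fundamental Lemma\\ for Systems with an Exogenous Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven repetitive control rests on a version of Willems' fundamental lemma for a controllable linear plant that is driven by an autonomous linear disturbance generator. This version states that one noise-free, sufficiently exciting experiment spans all trajectories of a given length whose disturbance lies in the span of the disturbances that acted during the experiment. This paper gives a short, self-contained proof. A single dimension count shows that if enough consecutive windows of such a trajectory lie in the span of the data, then so does the next one. Applying this to trajectories that start at rest proves the theorem. The argument needs no left kernels, no Cayley--Hamilton theorem and no calculation with the system matrices. It includes the classical state-space lemma as a special case.
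\end{abstract}

\section{INTRODUCTION}
Predictive controllers can be built from measured trajectories in place of a model~\cite{Coulson2019}. The justification is Willems' fundamental lemma~\cite{Willems2005}: for a controllable linear time-invariant (LTI) system, the windows of one sufficiently exciting experiment span all trajectories of the same length. A periodic disturbance takes the system outside this setting, because its generator adds states that the input cannot influence. Dinkla, Oomen, Mulders and van Wingerden therefore base their Data-enabled Predictive Repetitive Control on a fundamental lemma for systems with an exogenous disturbance~\cite[Th.~2]{Dinkla2024}. That theorem is the subject of this paper.

The classical lemma has several proofs. The original one works with annihilators and polynomial kernel representations~\cite{Willems2005}. The state-space proof of~\cite{vanWaarde2020}, which is adapted in~\cite{Dinkla2024}, shifts a left kernel vector of the data matrix and eliminates its entries with the help of the Cayley--Hamilton theorem. The proof of~\cite{Berberich2023} filters the data with an annihilating polynomial of the state matrix, following~\cite{Green1986}, and then shows that a structured matrix has full rank. A further proof for a single input is given in~\cite{Markovsky2023}.

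Uncontrollable systems have also been studied. Yu et al.~\cite[Th.~1]{Yu2021} determine the span of the data for an arbitrary LTI system by a left kernel argument, and the disturbance theorem can be deduced from their result. Constant disturbances are covered by fundamental lemmas for affine systems~\cite{Martinelli2022,Padoan2025}. A recent version for output regulation uses an excitation condition that involves basis signals of the generator~\cite{Liu2026}.

The general proofs above all use controllability through an algebraic rank test, and much of their work goes into bringing the problem to a form in which that test applies. The contribution of this paper is a proof of~\cite[Th.~2]{Dinkla2024} that omits this work and uses only that every plant state can be reached from rest. It consists of one dimension count and one induction over time, and it invokes no version of the fundamental lemma. The count is a counterpart, for trajectories, of the count of shifted annihilators in~\cite{Willems2005,vanWaarde2020}. The theorem is obtained under a weaker excitation assumption than in~\cite{Dinkla2024}, but in view of~\cite{Yu2021} only the proof is offered as new.

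Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:main} gives the proof, derives its consequences and compares it with earlier arguments. Section~\ref{sec:example} illustrates two limits of the theorem, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{System Model}
As in~\cite{Dinkla2024}, the plant and the disturbance generator are
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=\A x_k+\Bd d_k+\B u_k,\\
d_{k+1}&=\Ad d_k,\\
y_k&=\mathcal{C}x_k+\mathcal{C}_\mathrm{d}d_k+\mathcal{D}u_k,
\end{align}
\end{subequations}
with plant state $x_k\in\R^\nx$, disturbance $d_k\in\R^\nd$, input $u_k\in\R^\nin$ and output $y_k\in\R^{n_\mathrm{y}}$. Tuples denote stacked columns. Write $\bar{x}_k:=(x_k,d_k)$ and $w_k:=(x_k,d_k,u_k,y_k)$. A \emph{trajectory} is a sequence $\{w_k\}_{k\geq0}$ that satisfies~\eqref{eq:sys}. The pair $(\A,\B)$ is \emph{controllable} if, with $d=0$, every plant state can be reached from $x=0$ in finitely many steps.

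An experiment consists of the first $T$ samples of a trajectory $w^\m$. Its states and disturbances appear in the analysis but need not be measured. Define
\begin{equation}
\K:=\operatorname{span}\{\Ad^k d_0^\m : k\geq0\},\qquad \nu:=\dim\K,
\end{equation}
and let $n:=\nx+\nu$. The subspace $\K$ is $\Ad$-invariant. As soon as one vector $d_k^\m=\Ad^kd_0^\m$ lies in the span of its predecessors, that span is invariant and contains all later vectors. Hence $d_0^\m,\dots,d_{\nu-1}^\m$ is a basis of $\K$. In particular, $\K$ is the column space of the controllability matrix of $(\Ad,d_0^\m)$, and $\nu$ is its rank.

\subsection{Notation and Definitions}
The \emph{window} of length $s$ at time $k$ is $w_{[k,k+s-1]}:=(w_k,\dots,w_{k+s-1})$. The block-Hankel matrix $\Hk{s}{M}{w}$ has as its columns the windows of length $s$ at times $0,\dots,M-1$. The same notation applies to other signals.

\begin{defn}[Persistency of excitation~\cite{Willems2005}]
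The input $\{u_k^\m\}_{k=0}^{T-1}$ is persistently exciting of order $s$ if $s\leq T$ and its $T-s+1$ windows of length $s$ span $\R^{s\nin}$.
\end{defn}
Truncating the windows shows that this property implies the same property for every lower order.

\begin{defn}[Admissible trajectory]
A trajectory is admissible if $d_0\in\K$, and hence $d_k\in\K$ for all $k$.
\end{defn}
The two spaces to be compared are
\begin{align*}
\W_s&:=\{w_{[0,s-1]} : w\text{ is an admissible trajectory}\},\\
\V_s&:=\operatorname{span}\{w^\m_{[k,k+s-1]} : 0\leq k\leq T-s\}.
\end{align*}
By time invariance, every window of length $s$ of an admissible trajectory lies in $\W_s$. In particular, $\V_s\subseteq\W_s$. A window is determined by its initial state and its inputs, so
\begin{equation}\label{eq:iso}
w_{[0,s-1]}\mapsto(x_0,d_0,u_{[0,s-1]})
\end{equation}
is a linear bijection from $\W_s$ onto $\R^\nx\times\K\times\R^{s\nin}$. Therefore
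\begin{equation}\label{eq:dim}
\dim\W_s=n+s\nin.
\end{equation}

\section{THE FUNDAMENTAL LEMMA WITH A DISTURBANCE}\label{sec:main}
This section shows that $\V_L=\W_L$ for a given length $L\geq1$. Excitation is used in Section~\ref{sec:propagation} and controllability in Section~\ref{sec:theorem}. These two subsections contain the entire proof.

\subsection{Staying in the Span of the Data}\label{sec:propagation}
\begin{lem}\label{lem:stay}
Let the measured input be persistently exciting of order $L+n$. Let $w$ be an admissible trajectory with windows $z_k:=w_{[k,k+L-1]}$. If $z_0,\dots,z_{n-1}\in\V_L$, then $z_k\in\V_L$ for all $k\geq0$.
\end{lem}
\begin{proof}
Excitation gives $\dim\V_{L+n}\geq(L+n)\nin$, so by~\eqref{eq:dim} the codimension of $\V_{L+n}$ in $\W_{L+n}$ is at most $n$. The first $n+1$ windows of $w$ of length $L+n$ are thus linearly dependent modulo $\V_{L+n}$:
\begin{equation}\label{eq:dep}
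\sum_{i=0}^{r}a_i\,w_{[i,\,i+L+n-1]}\in\V_{L+n},\qquad a_r=1,
\end{equation}
for some $0\leq r\leq n$. Delete the first $n-r$ and the last $r$ samples of this vector. The deletion takes measured windows to measured windows, and hence $\V_{L+n}$ into $\V_L$, so
\begin{equation}\label{eq:rec}
z_n+\sum_{i=0}^{r-1}a_i\,z_{n-r+i}\in\V_L.
\end{equation}
It follows that $z_n\in\V_L$. Now shift $w$ by one sample and repeat.
\end{proof}

\subsection{Reaching a Window from Rest}\label{sec:theorem}
\begin{thm}[Fundamental lemma with an exogenous disturbance]\label{thm:main}
Consider~\eqref{eq:sys} with $(\A,\B)$ controllable. Let $\{u_k^\m\}_{k=0}^{T-1}$ be persistently exciting of order $L+\nx+\nu$, and let $M:=T-L+1$. Then $\V_L=\W_L$. In particular:
\begin{enumerate}
\item[(i)] the state-input data satisfy
\begin{equation*}
\operatorname{rank}\begin{bmatrix}\Hk{1}{M}{\bar{x}^\m}\\ \Hk{L}{M}{u^\m}\end{bmatrix}=L\nin+\nx+\nu;
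\end{equation*}
\item[(ii)] the equation
\begin{equation*}
\begin{bmatrix}\Hk{1}{M}{\bar{x}^\m}\\ \Hk{L}{M}{u^\m}\end{bmatrix}g=\begin{bmatrix}\bar{x}_0\\ u_{[0,L-1]}\end{bmatrix}
\end{equation*}
has a solution $g$ if and only if $d_0\in\K$;
\item[(iii)] the equation
\begin{equation*}
\begin{bmatrix}\Hk{L}{M}{u^\m}\\ \Hk{L}{M}{y^\m}\end{bmatrix}g=\begin{bmatrix}u_{[0,L-1]}\\ y_{[0,L-1]}\end{bmatrix}
\end{equation*}
has a solution $g$ if and only if its right-hand side is generated by~\eqref{eq:sys} from some initial state with $d_0\in\K$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\V_L\subseteq\W_L$, it suffices to show that a given $v\in\W_L$ lies in $\V_L$. There are $M\geq n+1>\nu$ measured windows, and the initial disturbances of the first $\nu$ of them span $\K$. After subtracting a combination of these windows, we may assume that the disturbance in $v$ is zero.

Build a trajectory with $d=0$ as follows. Stay at zero for $L+n$ samples, steer the plant to the initial state of $v$ by controllability, apply the inputs of $v$, and continue with zero input. The first $n$ windows of length $L$ are zero and a later one equals $v$. Lemma~\ref{lem:stay} gives $v\in\V_L$.

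Thus the column space of $\Hk{L}{M}{w^\m}$ is $\W_L$. Keeping only the rows in~\eqref{eq:iso} leaves the column space $\R^\nx\times\K\times\R^{L\nin}$, which proves (i) and (ii). Keeping only the input and output rows proves (iii).
\end{proof}

\subsection{Consequences}
\subsubsection{The results of Dinkla et al}
In~\cite[Th.~2]{Dinkla2024} it is assumed that $1\leq\nu<\nd$, that $T=N+L+\bar{n}-1$ with $\bar{n}:=\nx+\nd$, and that the input is persistently exciting of order $L+\bar{n}$. Since $n\leq\bar{n}$, Theorem~\ref{thm:main} applies with $M=N+\bar{n}$ and yields all three assertions of that theorem.

The condition $d_0\in\K$ is not displayed in statements (ii) and (iii) of~\cite{Dinkla2024}. It is imposed in their proof, where the disturbance is required to be annihilated by the left kernel of the controllability matrix of $(\Ad,d_0^\m)$. The equivalences in Theorem~\ref{thm:main} show that no further right-hand sides can be represented.

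The two extreme values of $\nu$ need no separate argument. The case $\nu=\nd$ is the full row rank result~\cite[Th.~1]{Dinkla2024}, and $\nu=0$ is the classical lemma in state-space form.

\subsubsection{Constant and periodic disturbances}
In~\cite{Dinkla2024} a periodic system is lifted over one period, which makes a disturbance of that period constant. In the absence of noise, the lifted model is~\eqref{eq:sys} with $\Ad=I$. For this model Theorem~\ref{thm:main} recovers~\cite[Cor.~1]{Dinkla2024}, with the order of excitation known for affine systems~\cite[Th.~1]{Martinelli2022}.

\begin{cor}\label{cor:const}
Let $(\A,\B)$ be controllable, $\Ad=I$ and $d_0^\m\neq0$. If the measured input is persistently exciting of order $L+\nx+1$, then (i)--(iii) hold with $\nu=1$. The input-output windows that can occur under the disturbance $d_0^\m$ are exactly those obtained in (iii) from vectors $g$ whose entries sum to one.
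\end{cor}
\begin{proof}
Here $\K=\operatorname{span}\{d_0^\m\}$, so Theorem~\ref{thm:main} applies with $\nu=1$. The disturbance in the window $\Hk{L}{M}{w^\m}g$ is $(\sum_j g_j)d_0^\m$.
\end{proof}

\subsubsection{The minimal polynomial order}
The argument also accommodates the refinement of~\cite{Yu2021}, which is not needed for any result above. Let $p(\lambda)=\sum_{i=0}^{\delta}p_i\lambda^i$ be a monic polynomial that annihilates the state matrix of~\eqref{eq:sys} on the invariant subspace $\R^\nx\times\K$. Then excitation of order $L+\delta$ suffices in Theorem~\ref{thm:main}.

Indeed, for admissible $w$, excitation provides an element of $\V_{L+\delta}$ with the same inputs as $w_{[0,L+\delta-1]}$. The difference of the two is an admissible zero-input response. Add up the $\delta+1$ subwindows of length $L$ with weights $p_i$, which is the filter used in~\cite{Green1986,Berberich2023}. The zero-input response cancels, leaving $\sum_{i}p_iz_i\in\V_L$ in place of~\eqref{eq:rec}. So Lemma~\ref{lem:stay} holds with $\delta$ in place of $n$. Since $p(\Ad)d_0^\m=0$ gives $\nu\leq\delta$, the proof of Theorem~\ref{thm:main} goes through with the same replacement.

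\subsection{Comparison with Earlier Proofs}
The idea of setting $n+1$ shifts against $n$ available dimensions is due to Willems et al.~\cite{Willems2005}. There, and in~\cite{vanWaarde2020,Dinkla2024}, the shifted object is an annihilator of the data, which must afterwards be shown to be trivial. In~\cite{Willems2005} this is done with a polynomial kernel representation and its rank at complex points. In~\cite{vanWaarde2020,Dinkla2024} it takes explicit formulas for the shifts, an elimination of the input coefficients, the Cayley--Hamilton theorem and a second elimination. For the disturbance, \cite{Dinkla2024} adds a nullspace computation. In~\eqref{eq:dep} the shifted object is the trajectory to be represented, so the dependence is itself the induction step.

The proofs in~\cite{Yu2021,Berberich2023} use an annihilating polynomial instead of the count. The first still needs both eliminations. The second, which concerns controllable systems, needs an input-output recursion expressed in Markov parameters and the full row rank of a block matrix built from its coefficients. In return it gives singular value bounds, which the present proof does not. Starting from rest makes these rank computations unnecessary. Carrying the outputs inside the windows also removes the observability and Toeplitz matrices that are usually needed to pass from (ii) to (iii).

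Two further precedents are close in spirit. Van Waarde~\cite[proof of Th.~2]{vanWaarde2022} combines an invariance property of the span of the data with reachability, in order to design experiments online. Yu et al.~\cite[Cor.~1]{Yu2021} show that the continuation of an exciting experiment stays in the span of its data. They deduce this from their fundamental lemma, whereas Lemma~\ref{lem:stay} is proved directly and the fundamental lemma is deduced from it.

\section{EXAMPLE}\label{sec:example}
One family of systems shows that the condition $d_0\in\K$ cannot be dropped and that the order in Corollary~\ref{cor:const} cannot in general be lowered. Take a controllable single-input pair $(\A,\B)$ with $\nx\geq1$ and $\A$ invertible, and let
\begin{equation*}
\Ad=I_2,\quad d_0^\m=(1,0),\quad \Bd=\begin{bmatrix}-\B&0\end{bmatrix},\quad y_k=\bar{x}_k.
\end{equation*}

\subsection{A Disturbance Absent from the Experiment}
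The last output is zero throughout the experiment, whatever the input. Along a trajectory with $d_0=(0,1)\notin\K$ it equals one. Such a trajectory has no representation as in (iii), even though the full state is observed.

\subsection{One Order of Excitation Less}
Let $s:=L+\nx$ and $T\geq2s-1$. Apply $u_k^\m=1$ at all times except for $u_{s-2}^\m=2$. The first $s$ input windows of length $s$ are $\mathbf{1}+e_{s-1},\dots,\mathbf{1}+e_1,\mathbf{1}$, where $\mathbf{1}$ is the vector of ones and $e_i$ is the $i$th unit vector. They span $\R^s$, so the input is persistently exciting of order $s$.

The plant obeys $x_{k+1}^\m=\A x_k^\m+\B(u_k^\m-1)$. With $x_0^\m=-\A^{-(s-1)}\B$, one has $x_k^\m=0$ for all $k\geq s-1$, and $w^\m$ is constant from that time on. The matrix in (i) therefore has at most $s$ distinct columns, and its rank is below $L+\nx+1$.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:conclusion}
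For a controllable plant and noise-free data, the fundamental lemma with an exogenous disturbance follows from two facts. Sufficient excitation prevents an admissible trajectory that starts at rest from leaving the span of the data. Controllability places every disturbance-free window on such a trajectory. The disturbance itself is handled by subtracting measured windows. Whether a quantitative form of Lemma~\ref{lem:stay} gives useful error bounds for noisy data is left for future work.

\end{document}
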